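# The Price of One-Sided Queries in the Exchange Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Matroid intersection algorithms explore the exchange graph with *neighborhood queries*. An independence oracle can answer these only at elements outside the current solution, whereas a rank oracle answers them on both sides of the graph. Blikstad, van den Brand, Mukhopadhyay and Nanongkai [STOC 2021] showed that, despite this asymmetry, $(s,t)$-reachability takes $\tilde O(n^{3/2})$ queries with randomization and $\tilde O(n^{5/3})$ without.

We ask what the asymmetry costs for an *arbitrary* problem on a fixed exchange graph. We show that every algorithm making $q$ two-sided queries can be simulated by $\tilde O(n\sqrt{n+q})$ one-sided queries. The simulation is deterministic, but may take exponential time. For near-linear $q$ it is optimal up to logarithmic factors, even against randomized algorithms with a full independence oracle: we construct a property of the exchange graph that is decided by $O(n\log n)$ two-sided queries, hence by as many rank queries, but needs $\Omega(n^{3/2}/\log^2 n)$ independence queries. In the other direction, we give a property that is decided by $n^{1+o(1)}$ independence queries but needs $\Omega(n^2)$ two-sided queries.

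## 1 Introduction

**Exploring the exchange graph.** Let $\mathcal M_1,\mathcal M_2$ be matroids on a set $V$ of $n$ elements, and let $S$ be a common independent set of size $r$. The *exchange graph* $G(S)$ is a directed bipartite graph between $S\cup\{s,t\}$ and $\bar S=V\setminus S$ that records which single exchanges preserve independence. Combinatorial algorithms for matroid intersection search this graph without constructing it.

Their tool is the *neighborhood query*: given $v\in\bar S$ and $X\subseteq S\cup\{s,t\}$, is there an arc from $X$ to $v$ (or from $v$ to $X$)? This costs $O(1)$ independence queries. The mirror-image question, about one vertex of $S$ and a subset of $\bar S$, has no such implementation, although one rank query answers it. We call an algorithm *two-sided* if it may ask both kinds of question.

**Previous work.** Neighborhood queries were introduced to matroid intersection in [CLSSW19, Ngu19]. Blikstad, van den Brand, Mukhopadhyay and Nanongkai [BBMN21] isolated the asymmetry as the obstacle to a subquadratic algorithm. They observed that two-sided queries solve $(s,t)$-reachability at cost $\tilde O(n)$. With one-sided queries they achieved $\tilde O(n\sqrt r)$ using randomization and $\tilde O(nr^{2/3})$ deterministically. They conjectured that $n^{3/2}$ is tight, and asked whether rank queries are stronger than independence queries for matroid intersection. Their subroutine is part of the $\tilde O(n^{7/4})$-query algorithm of [Bli21]. Watanabe [Wat26] recently used neighborhood queries to find a second optimal solution at subquadratic cost.

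The exponent $3/2$ also appears for bipartite matching. This problem takes $\tilde O(n)$ OR queries on arbitrary sets of vertex pairs [BBEMN22], and Nisan [Nis21] solves it with $\tilde O(n^{3/2})$ one-sided queries. Each of these algorithms is tailored to its problem. On the lower-bound side, deterministic matroid intersection needs $\Omega(n\log n)$ independence queries [BMNT23], and the rank oracle is known to save rounds in parallel computation [KUW88].

This suggests a question that we have not seen asked:

> *How much can an algorithm lose, on any problem about the exchange graph, by being restricted to neighborhood queries?*

**Our results.** Simulating the queries of a near-linear two-sided algorithm one at a time costs $\tilde O(n^2)$, which is no better than reading the graph. Our first result breaks this barrier for all problems at once.

**Theorem 1.1** (Details in Theorem 3.1). *Any algorithm that makes $q$ two-sided queries, or even $q$ OR queries on arbitrary sets of potential arcs of $G(S)$, can be simulated with $\tilde O(\sqrt{nr(n+q)})$ neighborhood queries. The simulation adds no randomness. Its running time may be exponential.*

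For example, $O(n\sqrt r\log n)$ deterministic queries suffice to find all vertices reachable from $s$, the strongly connected components, or a depth-first search tree for any prescribed vertex order. Thus the randomized query bound of [BBMN21] needs neither randomness nor anything specific to reachability. Applied to the algorithm of [BBEMN22], the simulation also recovers Nisan's bound up to logarithmic factors.

A particular problem may of course admit a better algorithm. Our main lower bound shows that in general the exponent cannot be improved, even with unrestricted independence queries.

**Theorem 1.2** (Details in Theorem 4.1). *For infinitely many $n$, there is a property of $G(S)$ that is decided deterministically by $O(n\log n)$ two-sided queries, and hence by $O(n\log n)$ rank queries, but for which every bounded-error randomized algorithm needs $\Omega(n^{3/2}/\log^2 n)$ independence queries.*

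The property is defined on all exchange graphs, with no promise. It is constructed for this purpose, so the theorem gives no lower bound for reachability or for matroid intersection itself.

A footnote in [BBMN21] mentions that independence queries are more powerful than neighborhood queries. One might expect this extra power to be of little use for questions about the graph alone. In fact, no analogue of Theorem 1.1 holds for them.

**Theorem 1.3** (Details in Theorem 5.1). *For infinitely many $n$, there is a property of $G(S)$ that is decided deterministically by $n^{1+o(1)}$ independence queries, but for which every bounded-error randomized algorithm needs $\Omega(n^2)$ two-sided queries.*

So the two natural strengthenings of neighborhood queries are incomparable:

| | Two-sided | Neighborhood | Independence |
|---|---|---|---|
| Any problem | $q$ | $\tilde O(n\sqrt{n+q})$ | $\tilde O(n\sqrt{n+q})$ |
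| Theorem 1.2 | $O(n\log n)$ | $\tilde\Theta(n^{3/2})$ | $\tilde\Theta(n^{3/2})$ |
| Theorem 1.3 | $\Theta(n^2)$ | $\Theta(n^2)$ | $n^{1+o(1)}$ |

### 1.1 Proof idea for Theorem 1.1

View the graph as a hidden 0/1 matrix, so that a neighborhood query is an OR inside one column. An algorithm with few OR queries can be made to read single entries while seeing few ones. It then has few possible executions. Call an execution *heavy* if it would read many zeros that we do not yet know. While heavy executions exist, some column has many entries that are each read as zero by a noticeable fraction of them, and we query these entries together. A negative answer reveals many zeros. A positive answer leads to a one that refutes many heavy executions. When none is left, we run the algorithm entry by entry.

This is a variant of the halving argument [Lit88]. Charging work to newly discovered zeros is also the idea behind the cell-probe algorithm of Larsen and Williams [LW17]. The connection between OR queries and decision trees that see few ones appears in [LM19].

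### 1.2 Proof idea for Theorem 1.2

The columns are the points of a plane over $\mathbb F_p$, where $p\approx\sqrt n$, and the rows form $p$ blocks. Each row is zero along a parabola, except at one *marked* point. The marks in the earlier blocks determine the parabolas of the next block. A two-sided algorithm finds each mark by binary search. A one-sided algorithm spends about $p$ queries per mark, unless it can treat many blocks together.

There are two things to prevent. The first is looking ahead. We make the parabolas depend on all earlier marks through a random linear code, in the spirit of tree codes [Sch96]. Whenever the algorithm has learned too much about a prefix of the blocks, the analysis gives it that prefix for free, as in the density-restoring step of [GPW17].

The second is the use of large independence queries. In a generic matroid with this exchange graph, one such query can test whether a row vanishes on many columns. We therefore realize the same graph by a matroid in which all of $\bar S$ has rank $O(\log n)$. We show that such a matroid exists whenever the zeros of distinct rows, and of distinct columns, overlap little.

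### 1.3 Organization

Section 2 fixes the model. Sections 3, 4 and 5 prove the three theorems. The matroid construction used in Section 4 is deferred to Section 6.

## 2 Preliminaries

**Exchange graph.** The set $S$ is fixed and known to the algorithm, and $r=|S|\ge1$. For $u\in S$ and $v\in\bar S$, the graph $G(S)$ has

- the arc $(u,v)$ if $S-u+v$ is independent in $\mathcal M_1$, and the arc $(v,u)$ if it is independent in $\mathcal M_2$;
- the arc $(s,v)$ if $S+v$ is independent in $\mathcal M_1$, and the arc $(v,t)$ if it is independent in $\mathcal M_2$.

A *property* is a Boolean function of the labeled graph $G(S)$. An algorithm *decides* it if it is correct for every pair of matroids, with probability at least $2/3$ when it is randomized.

**Queries.** Encode $G(S)$ as a 0/1 matrix with rows $S\cup\{s,t\}$ and two columns for each $v\in\bar S$, one for each arc direction. An *OR query* asks whether a given set of entries contains a one. A neighborhood query is an OR query within one column. A two-sided algorithm may also ask OR queries within one row and one arc direction.

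For nonempty $X\subseteq S$, there is an arc from $X$ to $v$ if and only if $(S\setminus X)+v$ is independent in $\mathcal M_1$. There is an arc from $u\in S$ to $Y\subseteq\bar S$ if and only if $\operatorname{rk}_1((S-u)\cup Y)\ge r$. The other cases are analogous. So neighborhood queries cost $O(1)$ independence queries, and two-sided queries cost $O(1)$ rank queries. After a positive answer, binary search locates a one with $O(\log n)$ further queries.

**Exchange matrix.** The properties in Sections 4 and 5 depend only on the matrix $A\in\{0,1\}^{S\times\bar S}$ of arcs from $S$ to $\bar S$. We call $A$ the *exchange matrix* of $\mathcal M_1$. Every 0/1 matrix arises in this way, for instance from the binary matroid of $[I\mid A]$. In our hard instances $\mathcal M_2$ is the free matroid, so queries to it give no information.

## 3 Algorithm for the simulation

Call an algorithm *$k$-sparse* if it reads single entries of the matrix and never sees more than $k$ distinct ones. An algorithm with $q$ OR queries can be made $q$-sparse: answer each query by reading its entries until the first one appears.

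**Theorem 3.1** (Simulation). *The output of any deterministic $k$-sparse algorithm can be computed deterministically with $O\big(\sqrt{nr(n+k\log^2n)}\big)$ neighborhood queries.*

For a randomized algorithm, apply the theorem after fixing its coins. This gives Theorem 1.1. Breadth-first and depth-first search are $O(n)$-sparse when they read only entries leading to unvisited vertices, and two depth-first searches give the strongly connected components. This gives the examples in the introduction.

### 3.1 Eliminating heavy sets

Let $N=O(nr)$ be the number of entries. They lie in at most $2n$ columns. Fix a family $\mathcal F$ of sets of entries and a parameter $B\ge1$. A set $F\in\mathcal F$ is *heavy* if it contains no known one and more than $B$ unknown entries. An unknown entry is *popular* if it belongs to at least a $B/(2N)$ fraction of the heavy sets.

> **Algorithm 1: Eliminate.** While a heavy set exists:
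> 1. Choose a column with the most popular entries, and query the OR of these entries.
> 2. If the answer is negative, record all of them as zeros.
> 3. Otherwise, find a one among them by binary search and record it.

**Lemma 3.2.** *Algorithm 1 stops after $O\big(\frac NB(n+\log|\mathcal F|\log n)+\log n\big)$ neighborhood queries.*

*Proof.* A uniformly random heavy set contains more than $B$ unknown entries in expectation. The unpopular entries contribute at most $B/2$ to this expectation, and each popular entry contributes at most $1$. So there are more than $B/2$ popular entries, and the chosen column has more than $B/(4n)$ of them. Each negative answer therefore reveals more than $B/(4n)$ new zeros, which can happen at most $4nN/B$ times.

A set that is not heavy never becomes heavy. Each positive answer reveals a popular one, which multiplies the number of heavy sets by at most $1-B/(2N)$. This can happen at most $1+(2N/B)\ln|\mathcal F|$ times, at a cost of $O(\log n)$ queries each. ∎

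### 3.2 Running the algorithm

*Proof of Theorem 3.1.* We may assume $k\le N$. For each possible input, take the set of zeros that the given algorithm reads on it, and let $\mathcal F$ be the family of these sets. An execution is determined by the set of ones that it sees, so $|\mathcal F|\le(N+1)^k$.

Run Algorithm 1 with $B=\sqrt{N(n+k\log^2n)}$. By Lemma 3.2 this takes $O(B)$ queries. Then run the given algorithm, using one neighborhood query for each unknown entry that it reads.

The zeros read in this execution form a set in $\mathcal F$. This set contains no one and is not heavy, so at most $B$ of its entries were unknown. The second stage therefore takes at most $B+k\le 2B$ queries. ∎

## 4 Lower bound for independence queries

**Theorem 4.1** (Lower bound). *Let $p$ be a sufficiently large prime, $r=p^2$ and $n=2p^2$. There is a property of $G(S)$ that is decided by $O(n\log n)$ two-sided queries, and for which every randomized algorithm needs $\Omega(n^{3/2}/\log^2n)$ independence queries.*

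Throughout this section,
$$c=\lceil\log_2 n\rceil,\qquad d=2c+2,\qquad \sigma=\lfloor p/10\rfloor,\qquad h=\lfloor\sigma p/100\rfloor .$$

### 4.1 The property

The columns are the points $\bar S=\mathbb F_p^2$. The rows are the pairs $u=(j,w)$ with $j\in\{1,\dots,p\}$ and $w\in\mathbb F_p$. We say that $u$ lies in *block* $j$.

Each row $u$ has a variable $x_u\in\mathbb F_p$, its *mark*. It also has a *shift* $y_u$, which is a fixed affine function of the marks in blocks $1,\dots,j-1$. We choose these functions in Lemma 4.2. The *curve* of $u$ is
$$C_u=\{(\xi,\ j\xi^2+w\xi+y_u):\xi\in\mathbb F_p\}.$$
Curves of distinct rows share at most two points.

**Definition of the property $f$.** Process the blocks in order. For each row $u$ of the block, compute $C_u$ from the marks found so far. Reject unless row $u$ has exactly one 1 on $C_u$. If it does, let $x_u$ be the first coordinate of that point. Accept if no row is rejected.

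Each row takes $O(\log n)$ two-sided queries: a binary search, and one query on the rest of the curve. This proves the upper bound in Theorem 4.1.

**Hard inputs.** For $x\in\mathbb F_p^S$, let $A^x$ be the matrix whose row $u$ is zero exactly at the points $(\xi,\eta)\in C_u$ with $\xi\ne x_u$. Then $f(A^x)=1$. Changing any single zero to a one makes $f$ equal to $0$: the earlier blocks are unaffected, so the procedure computes the same curve for that row and finds two ones on it.

**Choice of the shifts.** We call the marks and shifts *symbols*. For $u$ in block $j$, the symbol $x_u$ has *level* $j$ and $y_u$ has level $j-1$. So a symbol depends only on marks of at most its own level.

A set of symbols of levels greater than $\tau$ is *$\tau$-thin* if, for every $j>\tau$, at most $2\sigma(j-\tau)$ of them have level at most $j$. We call $x$ *good* if

- any two distinct points lie on at most $c$ common curves, and
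- every point lies on at most $c$ curves of any one block.

**Lemma 4.2.** *The shifts can be chosen so that:*

1. *for every $\tau\ge0$, the symbols of any $\tau$-thin set are linearly independent as forms in the marks of level greater than $\tau$;*
2. *a $1-o(1)$ fraction of all $x$ are good.*

*Proof.* Choose all coefficients, including the constant terms, independently and uniformly.

(1) Consider a nontrivial linear relation within a $\tau$-thin set. Let $j$ be the highest level occurring in it, and put $\ell=j-\tau$. The relation contains a shift of level $j$, since otherwise its marks of level $j$ could not cancel. As a form in the $p\ell$ marks of levels $\tau+1,\dots,j$, this shift lies in the span of fewer than $2\sigma\ell$ other symbols.

For a fixed choice of the shift and the other symbols, this has probability at most $p^{(2\sigma-p)\ell}$. There are $2p^2\le p^3$ symbols, and hence at most $p^{6\sigma\ell}$ choices. The failure probability is at most $\sum_{\tau<p}\sum_{\ell\ge1}p^{-p\ell/5}=o(1)$.

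(2) Fix $x$. The constant terms make the shifts independent and uniform. The number of curves of one block through a given point is then $\mathrm{Bin}(p,1/p)$.

Two distinct points with the same first coordinate lie on no common curve. For two points with different first coordinates, each block has exactly one row whose curve can pass through both, and it does so with probability $1/p$. So the number of common curves is again $\mathrm{Bin}(p,1/p)$.

This variable exceeds $c$ with probability at most $1/(c+1)!=n^{-\omega(1)}$. A union bound shows that each $x$ is good with probability $1-o(1)$, and Markov's inequality gives (2) with probability $1-o(1)$. ∎

### 4.2 A probing game

We first analyze a game in which a deterministic *prober* learns about a uniformly random $x$. The state consists of a set $W$ of revealed symbols, initially empty, and a *frontier* $\tau$. Writing $W_{\le j}$ for the symbols of $W$ of level at most $j$, we define $\tau$ as the largest $j\in\{0,\dots,p\}$ that maximizes $|W_{\le j}|-\sigma j$. A symbol is *known* if it is in $W$ or has level at most $\tau$. The prober is told the values of all known symbols.

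A *test* names one, two or three unknown symbols, together with a set containing at most a $1/p$ fraction of their possible joint values. It *passes* if the true values lie in this set. The prober learns whether the test passed. If it did, the unknown marks and shifts of the rows involved are added to $W$, and $\tau$ is updated.

Only symbols of level greater than $\tau$ are ever added, so the frontier never decreases. Its definition also gives
$$\sigma\tau\le|W|,\qquad |W_{\le j}|-|W_{\le\tau}|<\sigma(j-\tau)\quad\text{for all }j>\tau. \tag{1}$$

At any time, a row is of one of three kinds. It is *hidden* if its shift is unknown. It is *current* if its shift is known but its mark is not. Otherwise both are known. All current rows lie in block $\tau+1$.

**Lemma 4.3.** *For any prober, the probability that at least $h$ of the first $hp/6$ tests pass is at most $(e/6)^h$. As long as fewer than $h$ tests have passed, at least nine tenths of the rows are hidden.*

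*Proof.* Fix a set $I$ of $h$ positions among the first $hp/6$. Consider a modified game in which every test outside $I$ is declared to fail without being evaluated, and which stops if a test in $I$ fails.

Until it stops, the history of the modified game is determined by the values of adaptively chosen symbols. Conditioned on this history, $x$ is therefore uniform on the affine subspace defined by the known symbols. By (1), the symbols of $W$ above level $\tau$, together with any three more symbols above that level, form a $\tau$-thin set. By Lemma 4.2, the symbols named in the next test are jointly uniform. Hence all tests in $I$ pass with probability at most $p^{-h}$.

If the first $h$ passes of the real game occur exactly at $I$, the two games agree up to that point. A union bound over $I$ gives $\binom{\lfloor hp/6\rfloor}{h}p^{-h}\le(e/6)^h$.

Each pass involves at most three rows and adds at most six symbols. With fewer than $h$ passes, (1) gives $\tau\le6h/\sigma\le0.06p$. At most $(\tau+1)p+3h\le p^2/10$ rows are then not hidden. ∎

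### 4.3 The matroids

For a 0/1 matrix $A$, let $Z(u)\subseteq\bar S$ be the set of zeros of row $u$, and let $Z(v)\subseteq S$ be the set of zeros of column $v$. A *constraint* is a triple $(X_0,Y_0,\beta)$ of one of the following kinds.

- **Zero constraints:** $(X_0,Y_0,0)$ whenever $A$ vanishes on $X_0\times Y_0$. Either set may be empty.
- **Large constraints:** $(S,\bar S,d)$; $(S,Z(u),d-1)$ for every row $u$; $(Z(v),\bar S,d-1)$ for every column $v$; and $(Z(v),Z(u),d-2)$ whenever $A_{uv}=0$.

A pair $X\subseteq S$, $Y\subseteq\bar S$ *violates* a constraint if
$$\beta+|X\setminus X_0|<|Y\cap Y_0| .$$
The following lemma is proved in Section 6.

**Lemma 4.4** (Realization). *Let $c\ge2$ and $d=2c+2$. Suppose that any two distinct rows of $A$, and any two distinct columns, have at most $c$ common zeros. Then there is a matroid $M(A)$ with basis $S$ and exchange matrix $A$, in which $(S\setminus X)\cup Y$ is dependent if and only if $(X,Y)$ violates a constraint.*

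For good $x$, the lemma applies to $A^x$ and to any matrix obtained from it by changing zeros to ones.

### 4.4 Answering an independence query with tests

Write the queried set as $(S\setminus X)\cup Y$. If $|Y|>d$ or $|Y|>|X|$, it is dependent in every $M(A)$. So assume $|Y|\le\min(d,|X|)$.

The prober forms a *predicted matrix* $\hat A$. A hidden row of $\hat A$ is all ones. A current row is zero on its entire curve and one elsewhere. Every other row equals its row in $A^x$. The prober then makes the following *attempt*, and restarts it from the new state as soon as a test passes.

> **Algorithm 2: Attempt.** Steps 1 and 2 are skipped if $|Y|<d-1$.
> 1. If a polynomial $j\xi^2+w\xi+y$ has at least $d-1$ points of $Y$ on its graph and the row $u=(j,w)$ is hidden, test whether $y_u=y$.
> 2. If $X$ has at least four hidden rows, choose four. For each three of them, test whether their curves have a common point. Otherwise, let $v^*$ be a point, if there is one, that lies on the curves of all but at most one of the non-hidden rows of $X$.
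> 3. Choose $d$ hidden rows of $X$, or all of them if there are fewer. For every $v\in Y$, and for $v=v^*$ if it was defined:
>    - for each chosen row $u$, test whether $v\in C_u$;
>    - for each current row $u$ with $v\in C_u$, test whether $x_u$ is the first coordinate of $v$.
> 4. Answer "dependent" if and only if $(X,Y)$ violates a constraint of $\hat A$.

All these tests are legal. In Step 2, each of the $p^2$ points determines one triple of shifts, out of $p^3$. Every other test compares one symbol with one value.

**Lemma 4.5.** *Let $x$ be good. An attempt makes at most $K=(d+1)(c+d)+5$ tests. Suppose that none passes, and let $A'$ be obtained from $A^x$ by changing any set of zeros in hidden rows to ones, possibly the empty set. Then the answer of the attempt is correct for $M(A')$.*

*Proof.* Two polynomials as in Step 1 would agree on at least $d-2\ge3$ points, so there is at most one. If $v^*$ is defined, then $X$ has at least $d-4$ non-hidden rows. Two choices for $v^*$ would lie on at least $d-6>c$ common curves, so $v^*$ is unique. At most $c$ current curves pass through any point. This gives the bound on the number of tests.

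Now suppose that no test passes. By Step 3, the matrices $A'$ and $\hat A$ agree in the columns of $Y$ and in $v^*$, on all non-hidden rows and all chosen rows. We compare their violated constraints.

*Zero constraints.* Whether some zero constraint is violated depends only on the submatrix indexed by $X\times Y$. If all hidden rows of $X$ were chosen, this submatrix is the same in $A'$ and $\hat A$. Otherwise, in both matrices $X$ contains $d$ rows that are all ones on $Y$. These rows lie outside $X_0$ whenever $Y\cap Y_0\neq\emptyset$, so no zero constraint is violated in either matrix.

*Large constraints.* The constraint $(S,\bar S,d)$ is not violated. A violation of any other large constraint requires
$$|Y\cap Y_0|\ge d-1\qquad\text{and}\qquad|X\setminus X_0|\le1 .$$
In particular, Steps 1 and 2 were not skipped. In both matrices, all zeros of a row lie on its curve. By Step 1, a violated constraint with $Y_0=Z(u)$ must therefore have $u$ non-hidden. By Step 2, a violated constraint with $X_0=Z(v)$ must have $v=v^*$, and then all hidden rows of $X$ were chosen in Step 3.

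For such $u$ and $v$, the set $Z(u)\cap Y$, the set $Z(v)\cap X$ and the entry $(u,v)$ are the same in both matrices. These data determine whether the constraint is present and violated. So $(X,Y)$ violates a constraint of $A'$ exactly when it violates one of $\hat A$. ∎

### 4.5 Proof of Theorem 4.1

Suppose that a randomized algorithm decides $f$ with at most
$$T=\lfloor hp/(12K)\rfloor=\Theta(n^{3/2}/\log^2n)$$
independence queries. Fix its coins. Let the prober run the algorithm, answering each query by repeated attempts. When $x$ is not good, the prober resolves any ambiguity in Algorithm 2 arbitrarily.

Each attempt ends with either an answer or a pass. So for good $x$, if there are $h$ passes, they occur within the first $K(T+h)\le hp/6$ tests. By Lemmas 4.2 and 4.3, with probability $1-o(1)$ the vector $x$ is good and the run ends with fewer than $h$ passes. In that case nine tenths of the rows are hidden throughout the run.

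Choose a row uniformly at random, and obtain $A'$ from $A^x$ by changing the first zero of this row to a one. If the row is hidden throughout, Lemma 4.5 shows that all answers are correct for both $M(A^x)$ and $M(A')$. The algorithm then gives the same output on the two matroids.

Now average over the coins and condition on $x$ being good. The acceptance probabilities on $M(A^x)$ and $M(A')$ differ by at most $1/10+o(1)$. But $f(A^x)=1$ and $f(A')=0$, so they must differ by at least $1/3$. This is a contradiction. ∎

## 5 Independence queries cannot be simulated

A matching in a graph is *induced* if no other edge joins two of its vertices. We use the following result of Alon, Moitra and Sudakov [AMS12]: for infinitely many $r$, there is an $r$-vertex graph with $\binom r2-o(r^2)$ edges whose edge set is a union of $r^{1+o(1)}$ induced matchings.

Let $\Gamma$ be the adjacency matrix of such a graph, with rows indexed by $S$ and columns by $\bar S$, so that $n=2r$. Its diagonal is zero. Its ones are covered by $n^{1+o(1)}$ submatrices $X_i\times Y_i$, each of which is a permutation matrix.

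**Theorem 5.1.** *The property "$A=\Gamma$" is decided deterministically by $n^{1+o(1)}$ independence queries. Every randomized algorithm that decides it with OR queries makes $\Omega(n^2)$ of them.*

*Proof.* First use one neighborhood query per column to check that $A$ is zero wherever $\Gamma$ is, and reject if it is not. If all checks succeed, every column of $A$ has a zero, so $S$ is a basis of $\mathcal M_1$. Then accept if and only if every set $Q_i=(S\setminus X_i)\cup Y_i$ is independent in $\mathcal M_1$.

To see that this is correct, suppose first that $A$ lacks a one of $\Gamma$ at $(u,v)\in X_i\times Y_i$. Then $v$ has no in-neighbor in $X_i$. So $(S\setminus X_i)+v$ is dependent, and so is $Q_i$.

Suppose instead that $A=\Gamma$. Each $u\in X_i$ lies in the fundamental circuit of its partner $v\in Y_i$, and the rest of this circuit is contained in $Q_i$. So $Q_i$ spans $S$. It has $r$ elements and is therefore independent.

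For the lower bound, fix the coins and run the algorithm on $\Gamma$. For each OR query, there is at most one 1 of $\Gamma$ whose removal changes the answer. So a run with $T$ queries notices the removal of a uniformly random 1 with probability $O(T/n^2)$. On average over the coins, this probability must be at least $1/3$. ∎

## 6 Construction of the matroid

We prove Lemma 4.4. Define
$$\rho(X,Y)=\min_{(X_0,Y_0,\beta)}\ \beta+|X\setminus X_0|+|Y\setminus Y_0|,$$
where the minimum is over all constraints, and put
$$\operatorname{rk}\big((S\setminus X)\cup Y\big)=|S|-|X|+\rho(X,Y).$$
The function $\rho$ plays the role of the rank of a submatrix, as in Schrijver's linking systems [Sch79]. Defining a matroid by such a minimum is the standard method for prescribing its cyclic flats [BdM08]. What must be shown is that our constraints are compatible.

Adding a row or a column increases $\rho$ by $0$ or $1$, and $0\le\rho(X,Y)\le\min(|X|,|Y|,d)$. So $\operatorname{rk}(\emptyset)=0$, and adding an element increases $\operatorname{rk}$ by $0$ or $1$. It remains to prove submodularity, starting with the constraints themselves.

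**Claim 6.1.** *For any constraints $(X_0,Y_0,\beta_0)$ and $(X_1,Y_1,\beta_1)$, the numbers*
$$L=\rho(X_0\cup X_1,\ Y_0\cap Y_1),\qquad L'=\rho(X_0\cap X_1,\ Y_0\cup Y_1)$$
*satisfy $L+L'\le\beta_0+\beta_1$.*

*Proof.* **Two zero constraints.** Both new submatrices vanish, so $L=L'=0$.

**Two large constraints.** If $X_0=Z(v)$ and $X_1=Z(v')$ for distinct columns $v,v'$, then $L'\le c$. Hence $L+L'\le d+c\le2d-4\le\beta_0+\beta_1$. The same holds if $Y_0$ and $Y_1$ come from distinct rows.

Otherwise there are a column $v$ and a row $u$ with $X_0,X_1\in\{S,Z(v)\}$ and $Y_0,Y_1\in\{\bar S,Z(u)\}$. The two new pairs consist of the same four sides as the given pairs. One of them is $(Z(v),Z(u))$ only if one of the given pairs is. So both new pairs are large constraints. The value of a large constraint is $d$ minus its number of sides of the form $Z(\cdot)$, so the two new values sum to $\beta_0+\beta_1$.

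**One of each kind.** Let the first be the zero constraint. We have $L\le|Y_0\cap Y_1|$ and $L'\le|X_0\cap X_1|$. If both intersections have at most $c$ elements, then $L+L'\le2c=d-2\le\beta_1$.

Otherwise, by the symmetry between rows and columns, assume $|Y_0\cap Y_1|>c$. Two rows have at most $c$ common zeros, so $|X_0|\le1$. If $X_0$ is empty, then $L\le\beta_1$ and $L'=0$. So let $X_0=\{u\}$. Then $Y_0\subseteq Z(u)$, and the overlap bound forces $Y_1$ to be $\bar S$ or $Z(u)$. There are three cases.

- $u\notin X_1$. Then $X_1=Z(v)$ with $A_{uv}=1$, so $Y_1=\bar S$ and $\beta_1=d-1$. We have $L\le\rho(S,Z(u))\le d-1$ and $L'=0$.
- $u\in X_1$ and $Y_1=Z(u)$. Then $L\le\beta_1$ and $L'=\rho(\{u\},Z(u))=0$.
- $u\in X_1$ and $Y_1=\bar S$. Then $(X_1,Z(u),\beta_1-1)$ is a constraint. So $L\le\beta_1-1$ and $L'\le1$. ∎

*Proof of Lemma 4.4.* Let $\rho(X,Y)$ and $\rho(X',Y')$ be attained by the constraints $(X_0,Y_0,\beta_0)$ and $(X_1,Y_1,\beta_1)$. Checking each element separately gives
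$$|(X\cup X')\setminus(X_0\cup X_1)|+|(X\cap X')\setminus(X_0\cap X_1)|\le|X\setminus X_0|+|X'\setminus X_1|,$$
and likewise for the columns. Each added row or column increases $\rho$ by at most one, so Claim 6.1 yields
$$\rho(X\cup X',Y\cap Y')+\rho(X\cap X',Y\cup Y')\le\rho(X,Y)+\rho(X',Y').$$
This is submodularity of $\operatorname{rk}$, which is therefore the rank function of a matroid $M(A)$.

Since $\rho(\emptyset,Y)=0$ for all $Y$, the set $S$ is a basis. Large constraints have value at least $d-2\geq1$, so $\rho(\{u\},\{v\})=A_{uv}$. Hence the exchange matrix is $A$. Finally, $(S\setminus X)\cup Y$ is dependent exactly when $\rho(X,Y)<|Y|$, which says that $(X,Y)$ violates a constraint. ∎

## 7 Open Problems

Our simulation counts possible executions and may take exponential time. For which algorithms can it be made efficient?

We proved it optimal only for near-linear $q$. Is $\tilde\Theta(n\sqrt q)$ the price of simulating $q$ two-sided queries by independence queries throughout the range $n\le q\le n^2$?

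Theorem 1.2 uses a specially designed property, and we do not claim that the hard matroids are representable. It would be interesting to obtain the same separation for linear matroids, or for a classical optimization problem. In particular, our results do not settle whether rank queries are stronger than independence queries for matroid intersection itself.
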